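# Learning with Decomposed Complementary Labels under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of *multiple complementary labels* (MCLs) lists classes to which an example does not belong. Feng et al. (2020) argued informally that decomposing such sets into single labels dilutes the supervision. We prove that it does when memory is limited, and we measure the loss. Consider any algorithm that keeps $M$ bits while making $T$ passes over the decomposed and shuffled labels of $n$ examples. The number of classes $k$ and the number of independent shuffles are fixed.

First, take a smooth parametric model with a nondegenerate optimum, class posteriors bounded away from zero, and a fixed set size. If $MT=o(n)$, the unbiased risk estimator of Feng et al. is locally asymptotically minimax among all such algorithms, including its constant. Intact sets can improve this constant by an arbitrarily large factor.

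Second, take realizable top-$j$ classification with two candidate predictors, where $j\ge3$ and the set size sometimes reaches $j$ but never $k-1$. Intact sets give error $O(1/n)$ with one bit of memory. After decomposition and shuffling, the minimax error for $M\gtrsim\log n$ is $1/\min\{n,\sqrt n+MT\}$, up to one logarithmic factor. No complexity assumption is used.

## 1. Introduction

Weakly supervised learning trades the quality of annotations for their cost. In *complementary-label learning* (Ishida et al., 2017; 2019), an annotator names one incorrect class for each example. Feng et al. (2020) allowed a set of incorrect classes and proposed two kinds of methods. Their *wrappers* split each set into single complementary labels (CLs), either before or after the training data are shuffled. Their *unbiased risk estimator* was designed to use each set as a whole. They motivated it by a counting heuristic, according to which splitting a set of size $s$ lowers its "supervision purity" from $1/(k-s)$ to $1/(k-1)$.

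Two facts stand in the way of making this heuristic a theorem. When the instances are distinct, decomposition destroys no information, because the pieces can be sorted back together. Moreover, the unbiased risk estimator is itself a sum over single CLs (Section 2.1). It is therefore unclear what decomposition costs, and whether a cleverer use of the decomposed data could improve on that estimator.

We answer both questions by charging the learner for the memory needed to put the pieces together. Our model (Section 3) contains every method that reads the decomposed and shuffled data in epochs, whatever its loss or optimizer.

- **What is lost (Section 4.1).** Consider changes in the co-occurrence of CLs that preserve the distribution of single CLs. Under a positivity condition, $M$ bits and $T$ epochs detect such changes about as well as $MT$ intact examples, and no better.
- **The limit of all wrappers (Section 4.2).** In regular parametric problems with a fixed set size, no wrapper with $MT=o(n)$ has a smaller local minimax constant than the unbiased risk estimator. The condition $o(n)$ is sharp.
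- **The value of intact sets (Section 4.3).** Dilution is not bounded by any constant factor. In realizable top-$j$ classification with $j\geq3$, it turns a $1/n$ rate into a $1/\sqrt n$ rate. Restoring the fast rate requires $MT$ of order $n$.

These statements hold for a fixed number of independent shuffles. That covers arbitrarily many epochs over one shuffle, and a constant number of reshuffled epochs.

## 2. Related Work

This section fixes notation and reviews the two lines of work on which we build.

### 2.1 Learning with Multiple Complementary Labels

Let $(x,y)\sim p(x,y)$ with $y\in[k]$, and let $R(f)=\mathbb E[\mathcal L(f(x),y)]$. In the model of Feng et al. (2020), a size $s$ is drawn independently from a distribution $p(s)$ on $[k-1]$. The learner receives $x$ and a uniformly random $s$-subset $\bar Y$ of $[k]\setminus\{y\}$. Thus

$$
\bar p(\bar Y\mid x)=p(s=|\bar Y|)\binom{k-1}{|\bar Y|}^{-1}\sum_{y\notin\bar Y}p(y\mid x).
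$$

Their estimator $\widehat R(f)$ is the sample mean of a loss $\bar{\mathcal L}$ whose expectation is $R(f)$. Rearranging their formula gives

$$
\bar{\mathcal L}(f(x),\bar Y)=\frac1{|\bar Y|}\sum_{\bar y\in\bar Y}\Big[\sum_{y=1}^k\mathcal L(f(x),y)-(k-1)\mathcal L(f(x),\bar y)\Big].\tag{1}
$$

The bracket is the single-CL loss of Ishida et al. (2019), so $\widehat R$ ignores which labels occur together. The LOG loss of Feng et al., $-\log\sum_{y\notin\bar Y}p_\theta(y\mid x)$, is not such a sum.

Related estimators were developed by Cao et al. (2020), Katsura and Uchida (2020), and Su et al. (2026). Chou et al. (2020) studied the large gradient variance of unbiased estimators. Diakonikolas et al. (2025) proved statistical query lower bounds for a partial-label model. We know of no earlier lower bound on the cost of decomposition. The efficiency loss of particular additive objectives is familiar from composite likelihood (Varin et al., 2011), whereas our bounds apply to all algorithms within a memory budget.

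### 2.2 Streaming and Communication Lower Bounds

Random-order streaming bounds are often proved by distributing the stream randomly among players (Chakrabarti et al., 2008; Assadi and Sundaresan, 2023). In our problem, each of a constant number of players would receive a constant fraction of the examples intact.

We instead use a hybrid argument over the time separating two labels of one example. This follows the spirit of Dinur (2020), Lovett and Zhang (2023), and Li and Lyu (2025), and of the multi-scale argument of Braverman and Zamir (2025). Random time stamps also appear in Chiplunkar et al. (2022).

Each hybrid step produces a two-party problem with $N$ time blocks. For $N=1$, the bounds we need are known. One is the correlation bound of Hadar et al. (2019), based on the symmetric strong data-processing inequality of Liu et al. (2017). The other is the small-advantage form of the disjointness bound (Bar-Yossef et al., 2004; Braverman and Moitra, 2013; Göös and Watson, 2016).

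We follow their direct-sum frameworks. Our additional step is to gain a factor $1/N$ from the players' uncertainty about which examples fall in a common block. This gain cancels the cost of passing the memory through all $N$ blocks.

## 3. Decomposed Complementary Labels

We first define the learners, and then describe the changes of distribution that single CLs cannot reveal.

### 3.1 Data Access Process

Let $(x_i,\bar Y_i)_{i\le n}$ be i.i.d. examples. A *token* is a pair $(i,\bar y)$ with $\bar y\in\bar Y_i$. Draw $r$ independent uniform orderings of all the tokens.

**Definition 1.** An *$(M,T,r)$-wrapper* runs for $T\ge1$ epochs and has a state of $M\ge1$ bits. Each epoch presents the tokens in one of the $r$ orderings, according to a fixed schedule. The wrapper has free read-only access to *side information*, consisting of $(x_i,|\bar Y_i|)_{i\le n}$ and a random seed.

After each token and each epoch, it updates its state by an arbitrary, possibly randomized, function of the state, the current token, the epoch number and the side information. Its output is a function of the final state and the side information.

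This generalizes "decomposition before shuffle" of Feng et al. Shuffling once means $r=1$, and reshuffling in every epoch means $r=T$. Weights and optimizer variables count towards $M$. Instances are free, so a token held in a mini-batch or replay buffer costs only $\lceil\log_2(nk)\rceil$ bits. A fixed model trained with a fixed batch size, a fixed number of epochs and $O(\log n)$-bit arithmetic has $MT=O(\log n)$.

With $M=kn$, a wrapper can rebuild the whole sample. Under "decomposition after shuffle", the labels of an example stay together, so the learner has intact sets at no such cost.

For a given wrapper and two distributions $Q,Q'$ of $(x,\bar Y)$, let $d(Q,Q')$ be the total variation distance between the resulting joint laws of side information and final state. Throughout,

$$
\Lambda=\log_2\big(2+n/(MT)\big).
$$

### 3.2 Switches

Choose a set $K\subset[k]$ and four distinct labels $y_0,y_1,y_0',y_1'$ outside it. The sets $K_{ab}=K\cup\{y_a,y'_b\}$, for $a,b\in\{0,1\}$, are the *corners* of the *switch*

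$$
\Delta=\delta_{K_{00}}-\delta_{K_{01}}-\delta_{K_{10}}+\delta_{K_{11}}.
$$

Adding a multiple of $\Delta$ to a distribution of $\bar Y$ preserves every probability $\Pr(y\in\bar Y)$. For a fixed size, switches generate all such changes.

**Lemma 1.** *Let $2\le s\le k-2$. If a signed measure $\nu$ on $s$-subsets satisfies $\sum_{S\ni y}\nu(S)=0$ for every $y$, then it is a linear combination of switches.*

This is a classical fact about null designs (Graver and Jurkat, 1973). Appendix A includes a short proof.

## 4. Learning with Decomposed Complementary Labels

We now bound a wrapper's ability to detect a switch, and derive two consequences for learning.

### 4.1 Indistinguishability

**Theorem 1.** *Let $Q,Q'$ be distributions of $(x,\bar Y)$ with the same law of $x$. Suppose that*

$$
Q'(\cdot\mid x)-Q(\cdot\mid x)=e(x)\Delta,\qquad |e(x)|\le\varepsilon,
$$

*for a switch $\Delta$. For a universal constant $C$, every $(M,T,r)$-wrapper satisfies the following.*

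*(a) If all four corners have conditional probability at least $\gamma>0$ under both distributions for every $x$, then*
$$d(Q,Q')\le C\,8^r(\varepsilon/\gamma)\sqrt{MT}\,\Lambda .$$

*(b) If this is assumed only for $K_{00},K_{01},K_{10}$, then*
$$d(Q,Q')\le C\,4^r(\varepsilon/\gamma)\,MT\,\Lambda .$$

See Appendix B for the proof.

For comparison, take constant $\gamma$ and $e(x)=\varepsilon$. A sample of $m$ intact examples gives advantage of order $\min\{1,\varepsilon\sqrt m\}$ in case (a). It gives order $\min\{1,\varepsilon m\}$ in case (b) when $Q(K_{11})=0$. A wrapper can rebuild $\lfloor M/k\rfloor$ examples per epoch, so Theorem 1 says that rebuilding a subsample is essentially the best way to learn about co-occurrence.

### 4.2 Optimality of the Unbiased Risk Estimator

Fix the set size $s$, with $2\le s\le k-2$. Let $\{f_w\}$ be a model indexed by a compact convex set $\mathcal W\subset\mathbb R^D$, and write $R(w)=R(f_w)$. We assume:

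1. The posteriors $p(y\mid x)$ are bounded below by a positive constant.
2. The loss $\mathcal L(f_w(x),y)$ and its first three derivatives in $w$ are uniformly bounded.
3. The risk has a unique minimizer $w^\star$, which is interior, with Hessian $H\succ0$.
4. The gradient $\xi(x,\bar Y)=\nabla_w\bar{\mathcal L}(f_w(x),\bar Y)|_{w=w^\star}$ has covariance $\Sigma\succ0$.

The model may be misspecified. For $h\in\mathbb R^D$, define the local alternatives

$$
p_{n,h}(x,y)=p(x,y)+\frac{p(x)}{\sqrt n}\,\mathbb E\Big[h^\top\xi\cdot\Big(1-\frac{k-1}{s}\mathbb 1[y\in\bar Y]\Big)\,\Big|\,x\Big].\tag{2}
$$

These are probability distributions for large $n$. Let $R_{n,h}$ be the corresponding risk, and let $\mathrm{ex}_{n,h}(w)=R_{n,h}(w)-\min_{\mathcal W}R_{n,h}$.

**Theorem 2.** *Under assumptions 1–4, fix $r$ and suppose that $MT=o(n)$. Every sequence of $(M,T,r)$-wrappers with outputs $\hat w\in\mathcal W$ satisfies*

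$$
\sup_{\text{finite }I\subset\mathbb R^D}\ \liminf_{n\to\infty}\ \max_{h\in I}\ n\,\mathbb E_{p_{n,h}}\big[\mathrm{ex}_{n,h}(\hat w)\big]\ \ge\ \tfrac12\operatorname{tr}(H^{-1}\Sigma).
$$

*For the minimizer of $\widehat R$, the quantity $n\,\mathbb E_{p_{n,h}}[\mathrm{ex}_{n,h}(\hat w)]$ converges to $\frac12\operatorname{tr}(H^{-1}\Sigma)$ for every $h$. A wrapper with $T=O(1)$ and $M=O(\sqrt n\log n)$ attains the same limit.*

See Appendix C for the proof.

**Intact sets can do arbitrarily better.** Let $f_w$, for $w\in[0,1]$, spread mass $1-w$ evenly over $\{1,2\}$ and mass $w$ evenly over the other classes. Suppose that $p(\cdot\mid x)=f_\omega$ with $0<\omega<1$. Up to a term free of $w$, the mean square error loss equals

$$
c_k\big(w-\mathbb 1[y\notin\{1,2\}]\big)^2,\qquad c_k=\tfrac12+\tfrac1{k-2}.
$$

Minimizing $\widehat R$ amounts to averaging $\frac{k-1}{s}|\bar Y\cap\{1,2\}|-1$ and clipping to $[0,1]$. As $\omega\to0$, the variance of this variable tends to $(k-1-s)/s$. The constant in Theorem 2 therefore tends to $c_k(k-1-s)/s>0$.

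With intact sets, one can instead average

$$
\frac{(k-1)(k-2)}{s(s-1)}\,\mathbb 1\big[\{1,2\}\subset\bar Y\big].
$$

This is unbiased for $\Pr(y\notin\{1,2\})$ under every $p_{n,h}$, and its limiting variance is $O(\omega)$. The ratio of the two constants is unbounded, already for $k=4$ and $s=2$. Since $kn$ bits restore the sets, the example also shows that $o(n)$ cannot be replaced by $O(n)$.

### 4.3 Loss of Fast Rates

A *top-$j$ predictor* $g$ assigns $j$ classes to each instance. Its error is $\mathrm{err}(g)=\Pr(y\notin g(x))$.

Consider the simplest realizable problem: two predictors $g_0,g_1$ are given, and one has zero error. The learner may output any top-$j$ predictor. Let $\mathcal E(n,M,T,r)$ be the minimax expected error of $(M,T,r)$-wrappers for the worst pair $g_0,g_1$.

**Theorem 3.** *Let $j\ge3$, $p(s\ge j)>0$ and $p(s=k-1)=0$. There are constants $c,C>0$, depending only on $k$ and $p(s)$, such that*

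$$
\frac{c}{\min\{n,\ \sqrt n+4^rMT\Lambda\}}\ \le\ \mathcal E(n,M,T,r)\ \le\ \frac{C}{\min\{n,\ \sqrt n+MT\}}.
$$

*The lower bound holds for every fixed law of $x$. The upper bound assumes $M\ge C\log(n+1)$. With intact sets, one pass and one bit of memory give expected error at most $C/n$.*

See Appendix D.1 for the proof.

For fixed $r$, extra memory thus does not improve the rate until $MT$ is close to $\sqrt n$. The rate $1/n$ requires $MT=\Omega(n)$.

The fast learner discards $g$ upon seeing $g(x)\subset\bar Y$. This is exactly the event on which the LOG loss of the uniform distribution over $g(x)$ is infinite. The LOG loss therefore uses information that wrappers with small memory cannot recover, including those that minimize (1).

The same separation occurs for ordinary accuracy on particular problems.

**Corollary 1.** *Assume the conditions of Theorem 3 with $j=3$, and let $\varepsilon$ be sufficiently small. Let $y$ be independent of $x$, with one of the laws*

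$$
(\tfrac12,\ \tfrac12-\varepsilon,\ \varepsilon,\ 0,\ 0,\dots)\qquad\text{or}\qquad(\tfrac12-\varepsilon,\ \tfrac12,\ 0,\ \varepsilon,\ 0,\dots).
$$

*Expected excess zero-one risk at most $\varepsilon/4$ under both laws is achievable from $O(1/\varepsilon)$ intact examples. A wrapper achieving it needs $n\ge c/\varepsilon^2$ or $4^rMT\Lambda\ge c/\varepsilon$.*

Appendix D.2 proves the corollary. Appendix D.3 shows that squaring the sample size is the largest possible penalty for testing two distributions at fixed $k$. It also shows that Theorem 3 needs both $j\ge3$ and $p(s=k-1)=0$.

## 5. Conclusion

Decomposing MCLs before shuffling keeps the statistics of single labels available, but makes their co-occurrence costly in memory. In regular problems with a fixed set size, the unbiased risk estimator already extracts all that a sublinear budget allows. Intact sets can improve its constant without bound, and for top-$j$ error they improve the rate.

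Our bounds have limits. They depend exponentially on the number of independent shuffles, and Theorem 3 leaves a logarithmic gap. We have not optimized the dependence on $k$. Models large enough to memorize the training labels lie outside the regime in which dilution occurs.

## Appendix A. Proof of Lemma 1

By duality, it suffices to show that any function $F$ on $s$-subsets annihilated by all switches has the form $F(S)=\sum_{y\in S}w_y$.

For $y\ne y'$, consider $F(S\cup\{y\})-F(S\cup\{y'\})$, where $S$ has size $s-1$ and avoids both labels. By the switch relations, exchanging one element of $S$ leaves this difference unchanged. It is therefore a number $w(y,y')$ independent of $S$.

Since $s-1\le k-3$, some such $S$ avoids any three given labels. Hence $w(y,y')+w(y',y'')=w(y,y'')$, so $w(y,y')=w_y-w_{y'}$ for suitable numbers $w_y$. The function $F(S)-\sum_{y\in S}w_y$ is then invariant under exchanges, and hence constant. Because $s$ is fixed, the constant can be absorbed into the $w_y$. ∎

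## Appendix B. Proof of Theorem 1

Information is measured in nats. We write $\mathrm{He}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ and use $\mathrm{He}^2\le\mathrm{KL}\le\chi^2$.

In the two-party problems below, Alice holds coordinates $A_i=(u_i,a_i)$ and Bob holds coordinates $B_i=(v_i,b_i)$, all in $[N]\times\{0,1\}$. The number of coordinates is arbitrary. Define

$$
\kappa\big((u,a),(v,b)\big)=\mathbb 1[u=v]\,(-1)^{a+b}.
$$

Let $\Pi$ be the transcript of a private-coin protocol that communicates $c$ bits. We use the *rectangle property*: the probability of each transcript is a function of Alice's input times a function of Bob's input.

### B.1 An Elementary Inequality

**Lemma 2.** *For nonnegative $\alpha,\alpha',\beta,\beta'$, the negative part of $(\alpha'-\alpha)(\beta'-\beta)$ is at most*

$$
3\beta(\sqrt{\alpha'}-\sqrt\alpha)^2+3\alpha(\sqrt{\beta'}-\sqrt\beta)^2.
$$

*Proof.* By symmetry, assume $\alpha'>\alpha$ and $\beta'<\beta$. Put $x=\sqrt{\alpha'}-\sqrt\alpha$ and $y=\sqrt\beta-\sqrt{\beta'}$. Then $\alpha'-\alpha=x^2+2x\sqrt\alpha$ and $\beta-\beta'\le\min\{\beta,2y\sqrt\beta\}$. Their product is at most $\beta x^2+4xy\sqrt{\alpha\beta}\le3\beta x^2+2\alpha y^2$. ∎

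### B.2 Four Corners

**Lemma 3.** *Under $P$, let all inputs be independent and uniform. Let $P'$ have density $\prod_i(1+\eta_i\kappa(A_i,B_i))$ with respect to $P$, where $|\eta_i|\le\eta\le1/14$. Then*

$$
\mathrm{TV}(P_\Pi,P'_\Pi)\le14\,\eta\sqrt{c/N}.
$$

*Proof.* Mutual information refers to $P'$ unless marked otherwise. Each player's input is uniform under both laws.

*Step 1: one coordinate.* For a single pair $(A,B)$ and any channel to $\Pi$ with the rectangle property, we claim that

$$
\delta:=I(A;B)-I(A;B\mid\Pi)\le\frac{88\eta^2}{N}\,I(A,B;\Pi).\tag{3}
$$

Under $P$, the posterior of $(A,B)$ given $\Pi$ is a product $\pi\otimes\pi'$. Expanding $I(A;B)=\mathrm{KL}(P'_{AB\Pi}\|P_{AB\Pi})$ by the chain rule therefore gives

$$
\delta=\mathrm{KL}(P'_{A\Pi}\|P_{A\Pi})+\mathrm{KL}(P'_{B\Pi}\|P_{B\Pi})-\mathrm{KL}(P'_\Pi\|P_\Pi).\tag{4}
$$

Put $\pi(u)=\pi(u,0)+\pi(u,1)$, define $\pi'(u)$ likewise, and let $d_u=\pi'(u,0)-\pi'(u,1)$. The likelihood ratio of $(A,\Pi)$ at $A=(u,a)$ is $1+\eta_1(-1)^ad_u$. So the first divergence in (4) is at most $\eta^2\,\mathbb E_P\sum_u\pi(u)d_u^2$.

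Define

$$
m_u=\sum_a\Big(\sqrt{\pi(u,a)}-\tfrac1{\sqrt{2N}}\Big)^2,\qquad Z_u=\big(\pi(u)-\tfrac1N\big)\big(\pi'(u)-\tfrac1N\big),
$$

and define $m'_u$ from $\pi'$ in the same way. The reverse triangle inequality gives $(\sqrt{\pi(u)}-N^{-1/2})^2\le m_u$, and likewise for $\pi'$. Factoring $d_u$ as a difference of squares gives $d_u^2\le4m'_u$. Also $d_u^2\le\pi'(u)$. There are three cases.

- If $\pi(u)\le4/N$, then $\pi(u)d_u^2\le16m'_u/N$.
- If $\pi(u)>4/N\ge\pi'(u)$, then $\pi(u)\le4m_u$, so $\pi(u)d_u^2\le16m_u/N$.
- If both exceed $4/N$, then $\pi(u)d_u^2\le\pi(u)\pi'(u)\le2Z_u$.

The two block indices are independent and uniform under $P$, so $\mathbb E_PZ_u=0$. By Lemma 2,

$$
\mathbb E_P(Z_u)_+=\mathbb E_P(Z_u)_-\le\frac3N\,\mathbb E_P(m_u+m'_u).
$$

Combining the cases,

$$
\mathbb E_P\sum_u\pi(u)d_u^2\le\frac{22}N\,\mathbb E_P\sum_u(m_u+m'_u)\le\frac{22}{N}\,I_P(A,B;\Pi).
$$

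Since $P_{AB}\le2P'_{AB}$, we have $I_P(A,B;\Pi)\le\mathbb E_P\mathrm{KL}(P_{\Pi\mid AB}\|P'_\Pi)\le2I(A,B;\Pi)$. The second divergence in (4) is bounded symmetrically, which proves (3).

Now use the identity $I(A,B;\Pi)=\delta+I(A;\Pi\mid B)+I(B;\Pi\mid A)$. As $88\eta^2\le1/2$, (3) implies

$$
\delta\le\frac{176\eta^2}{N}\big[I(A;\Pi\mid B)+I(B;\Pi\mid A)\big].\tag{5}
$$

*Step 2: many coordinates.* Let $A,B$ now be the full inputs, and put $S_i=(A_{<i},B_{>i})$. Identity (4) still holds, and each of its first two divergences is at least the third. Together with the chain rule, this gives

$$
\mathrm{KL}(P'_\Pi\|P_\Pi)\le I(A;B)-I(A;B\mid\Pi)\le\sum_i\big[I(A_i;B_i)-I(A_i;B_i\mid\Pi,S_i)\big].
$$

The variable $S_i$ is independent of $(A_i,B_i)$. Given $S_i$, the remaining inputs $A_{>i}$ and $B_{<i}$ are independent of each other and of $(A_i,B_i)$. The channel from $(A_i,B_i)$ to $\Pi$ thus retains the rectangle property, and (5) applies conditionally on $S_i$.

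Since $A_i$ and $B_{<i}$ are independent given $(B_i,S_i)$,

$$
\sum_iI(A_i;\Pi\mid B_i,S_i)\le\sum_iI(A_i;\Pi\mid A_{<i},B)=I(A;\Pi\mid B)\le c.
$$

The same bound holds for Bob, with the coordinates taken in reverse order. Hence $\mathrm{KL}(P'_\Pi\|P_\Pi)\le352\eta^2c/N$, and Pinsker's inequality finishes the proof. ∎

### B.3 Three Corners

Define a law $\mu$ on one pair of inputs as follows. The blocks $u,v$ are independent and uniform. An independent fair coin $O\in\{1,2\}$ selects Alice or Bob. The selected player's bit is uniform, and the other bit is zero.

**Lemma 4.** *Let $P_i^{A,B}$ be the transcript law when coordinate $i$ is fixed to $(A,B)$ and the others are i.i.d. from $\mu$. Then*

$$
\sum_i\Big\|\frac1{N^2}\sum_{A,B}\kappa(A,B)P_i^{A,B}\Big\|_1\le\frac{288\,c}{N}.
$$

*Proof.* Fix $i$ and condition on the other coins $O_{-i}$. By convexity, it suffices to bound the conditional norms and average. Alice's and Bob's other inputs are now independent, so $P_i^{A,B}(\tau)=\phi_A(\tau)\psi_B(\tau)$ for nonnegative functions $\phi_A,\psi_B$.

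Let $\phi_*=N^{-1}\sum_u\phi_{(u,0)}$, and define $\psi_*$ likewise. Put

$$
m_A=\mathrm{He}^2(\phi_A\psi_*,\phi_*\psi_*),\qquad m'_B=\mathrm{He}^2(\phi_*\psi_B,\phi_*\psi_*).
$$

The vector $(\phi_A-\phi_*)(\psi_B-\psi_*)$ is an alternating sum of four probability vectors, so its entries sum to zero. By Lemma 2, its $\ell_1$ norm is at most $6(m_A+m'_B)$.

All row and column sums of $\kappa$ vanish. We may therefore replace $\phi_A\psi_B$ by this centered product, which bounds the $i$-th conditional norm by

$$
\frac{24}{N}\big(\operatorname{avg}_Am_A+\operatorname{avg}_Bm'_B\big).\tag{6}
$$

Now draw coordinate $i$ from $\mu$ too, keeping $O_{-i}$ fixed. Put $I_1=I(A_i;\Pi\mid O_i=1)$ and $\bar P=\operatorname{avg}_A\phi_A\psi_*$. Then $\operatorname{avg}_A\mathrm{He}^2(\phi_A\psi_*,\bar P)\le I_1$.

The law $\phi_*\psi_*$ averages over half of the values of $A$, so convexity gives $\mathrm{He}^2(\phi_*\psi_*,\bar P)\le2I_1$. The triangle inequality then yields $\operatorname{avg}_Am_A\le6I_1$. Bob's term is symmetric.

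After averaging over $O_{-i}$, (6) is thus at most $(288/N)\,I(A_i,B_i;\Pi\mid O)$, where $O$ now denotes all the coins. The coordinates are independent given $O$, so these mutual informations sum to at most $c$. ∎

### B.4 From Shuffled Tokens to Protocols

**Time stamps.** Give each token an independent uniform stamp in $[0,1)^r$, and obtain ordering $\rho$ by sorting coordinate $\rho$. For an example with label set $K_{ab}$, let $t$ and $t'$ be the stamps of $y_a$ and $y'_b$.

Let $\ell_\rho$ be the first binary position at which $t_\rho$ and $t'_\rho$ differ, and let $o_\rho$ be the digit of $t_\rho$ there. Call $\lambda=(\ell,o)$ the *type* of $(t,t')$. Set $L=\lceil\Lambda\rceil$, so that $L\le2\Lambda$ and $n2^{-L}\le MT$.

**Hybrids.** For a set of types $\mathcal S$, define a law $Q_{\mathcal S}$ on stamped examples. Its conditional density given $x$ is $Q'(\bar Y\mid x)$ if $\bar Y$ is a corner whose stamps have type in $\mathcal S$. Otherwise it is $Q(\bar Y\mid x)$. This is a probability law because the signs of $\Delta$ cancel.

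Starting from $\mathcal S=\emptyset$, we add the types in $[L]^r\times\{0,1\}^r$ one at a time. The last hybrid differs from stamped $Q'$ only on pairs $(t,t')$ of total measure at most $r2^{-L}$.

For $n$ examples, this last difference costs at most $2n\varepsilon r2^{-L}\le2\varepsilon rMT$ in total variation. In case (a), its $\chi^2$ divergence per example is at most $4\varepsilon^2r2^{-L}/\gamma$, so it costs at most $\varepsilon\sqrt{2rMT/\gamma}$. These errors fit within the claimed bounds.

**One hybrid step.** Fix $\lambda=(\ell,o)\notin\mathcal S$. Let $\mathcal T_A$ contain the stamps whose digit $\ell_\rho$ in coordinate $\rho$ equals $o_\rho$ for every $\rho$. Define $\mathcal T_B$ using the opposite digits.

The *block* of a stamp is the tuple of its first $\ell_\rho-1$ digits in each coordinate $\rho$. There are $N=\prod_\rho2^{\ell_\rho-1}$ blocks. A pair has type $\lambda$ exactly when $t\in\mathcal T_A$, $t'\in\mathcal T_B$, and their blocks $u,v$ agree.

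Define a sub-probability measure $G$ supported on corners with $(t,t')\in\mathcal T_A\times\mathcal T_B$. Its conditional densities at $(K_{00},K_{01},K_{10},K_{11})$ are

$$
(\gamma,\gamma,\gamma,\gamma)\ \text{ in case (a)},\qquad(\gamma,\gamma/2,\gamma/2,0)\ \text{ in case (b)}.
$$

Every hybrid dominates $G$. View each example as drawn either from $G$ or from the remainder, and call it *hidden* in the first case.

Make public the seed, the set of hidden indices, and all data except the pairs $A_i=(u_i,a_i)$ and $B_i=(v_i,b_i)$ of hidden examples. In particular, the side information and the later digits of the stamps are public. Give the $A_i$ to Alice and the $B_i$ to Bob.

The players can now run the wrapper. In an epoch using ordering $\rho$, divide time into $2^{\ell_\rho}$ dyadic intervals. Alice knows every token in the intervals whose last digit is $o_\rho$, and Bob knows every token in the others. They announce the state after each interval.

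If $T_\rho$ epochs use ordering $\rho$, the communication is $c=M\sum_\rho T_\rho2^{\ell_\rho}$. Hence

$$
\frac cN=2M\sum_\rho T_\rho\prod_{\rho'\ne\rho}2^{1-\ell_{\rho'}}.\tag{7}
$$

**Case (a).** We may assume $\varepsilon/\gamma\le1/14$, since otherwise the claim is trivial. Adding $\lambda$ leaves $Q_{\mathcal S}-G$ unchanged and multiplies $G$ by $1+(e(x)/\gamma)\kappa(A,B)$. As $\kappa$ has mean zero, the public information has the same law in both hybrids.

Conditionally on it, Lemma 3 applies with $\eta_i=e(x_i)/\gamma$. The step therefore costs at most $14(\varepsilon/\gamma)\sqrt{c/N}$. By (7), subadditivity of the square root, and $\sum_{\ell\ge1}2^{(1-\ell)/2}=2+\sqrt2$,

$$
\sum_\lambda\sqrt{c/N}\le2^rL(2+\sqrt2)^{r-1}\sqrt{2rMT}\le C\,8^rL\sqrt{MT}.
$$

This proves (a).

**Case (b).** Interpolate by $Q^\theta=(1-\theta)Q_{\mathcal S}+\theta Q_{\mathcal S\cup\{\lambda\}}$, which also dominates $G$. Fix an event $E$ determined by the side information and final state, and let $F(\theta)$ be its probability. By the product rule, $F'(\theta)$ is a sum over $i$ in which the law of example $i$ is replaced by $Q_{\mathcal S\cup\{\lambda\}}-Q_{\mathcal S}$.

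Let $\nu$ be the probability law of the public part of a hidden example. Then

$$
G=2\gamma\,4^{-r}\,\nu\otimes\mu,\qquad Q_{\mathcal S\cup\{\lambda\}}-Q_{\mathcal S}=e(x)\,4^{-r}\,\nu\otimes\frac{\kappa}{N^2}.
$$

Consequently, with the expectation taken over the public information under $Q^\theta$,

$$
F'(\theta)=\mathbb E\sum_{i\text{ hidden}}\frac{e(x_i)}{2\gamma}\cdot\frac1{N^2}\sum_{A,B}\kappa(A,B)P_i^{A,B}(E).
$$

Lemma 4 gives $|F'(\theta)|\le144(\varepsilon/\gamma)c/N$. Integrating over $\theta\in[0,1]$ bounds the cost of the step by the same quantity. Finally, (7) gives $\sum_\lambda c/N\le4^rMTL$, which proves (b). ∎

## Appendix C. Proof of Theorem 2

### C.1 Lower Bound

The idea is to replace each local alternative by a distribution that wrappers cannot distinguish from it, and under which (1) is efficient even with intact sets.

The variable $\xi$ is bounded and has mean $\nabla R(w^\star)=0$. Thus $\widetilde Q_\theta=(1+\theta^\top\xi)\bar p$ is a probability law for small $\theta$. It need not follow the MCL generation process. This family is differentiable in quadratic mean at zero, with Fisher information $\Sigma$.

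Fix $h$ and write $\widetilde Q=\widetilde Q_{h/\sqrt n}$. Definition (2) is equivalent to

$$
p_{n,h}(x,y)=\sum_{\bar Y}\widetilde Q(x,\bar Y)\Big(1-\frac{k-1}s\mathbb 1[y\in\bar Y]\Big).
$$

Summing over $y$ shows that $p_{n,h}$ and $\widetilde Q$ have the same law of $x$. The MCL law $\bar p_{n,h}$ generated by $p_{n,h}$ also satisfies

$$
\bar p_{n,h}(y\in\bar Y\mid x)=\frac{s}{k-1}\big(1-p_{n,h}(y\mid x)\big)=\widetilde Q(y\in\bar Y\mid x).
$$

Both conditional laws are uniformly within $O(n^{-1/2})$ of $\bar p(\cdot\mid x)$. By Lemma 1, their difference expands in a fixed basis of switches, with measurable coefficients that are uniformly $O(n^{-1/2})$.

Add these switches one at a time. By assumption 1, every intermediate law gives each $s$-set conditional probability bounded away from zero when $n$ is large. Theorem 1(a) yields

$$
d(\bar p_{n,h},\widetilde Q)=O\Big(\sqrt{MT/n}\,\log\big(2+n/(MT)\big)\Big)\to0.\tag{8}
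$$

Next we expand the risk. By (1), $R_{n,h}(w)=R(w)+n^{-1/2}J(w)$, where $J(w)=\mathbb E[h^\top\xi\,\bar{\mathcal L}(f_w(x),\bar Y)]$ and $\nabla J(w^\star)=\Sigma h$. With $z=\sqrt n(w-w^\star)$, Taylor's theorem gives

$$
n\big[R_{n,h}(w)-R_{n,h}(w^\star)\big]=\tfrac12z^\top Hz+z^\top\Sigma h+o(1),
$$

uniformly for bounded $z$. The quadratic on the right is minimized at $z=-H^{-1}\Sigma h$.

On all of $\mathcal W$, the left side is at least $c|z|^2-C|z|$. Indeed, compactness and assumption 3 give quadratic growth of $R$, and $J$ is Lipschitz. So, for the truncated loss $\Phi_b(v)=\min\{b,\frac12v^\top Hv\}$,

$$
n\,\mathrm{ex}_{n,h}(w)\ge\Phi_b(z+H^{-1}\Sigma h)-o(1)\quad\text{uniformly on }\mathcal W.\tag{9}
$$

Since $\Phi_b$ is bounded, (8) lets us take its expectation under $\widetilde Q_{h/\sqrt n}$ at a cost of $o(1)$.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Suppose that a family is differentiable in quadratic mean at zero, with nonsingular information $\Sigma$, and that a parameter $\vartheta(\theta)$ has derivative $V$ there. Then, for any estimators $\hat w$ and any bowl-shaped loss $\Phi$,

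$$
\sup_{I\text{ finite}}\liminf_n\max_{h\in I}\mathbb E_{h/\sqrt n}\,\Phi\big(\sqrt n(\hat w-\vartheta(h/\sqrt n))\big)\ge\mathbb E\,\Phi\big(\mathcal N(0,V\Sigma^{-1}V^\top)\big).
$$

Shuffles and internal randomness are covered by appending an independent uniform variable to each observation.

Take $\vartheta(\theta)=w^\star-H^{-1}\Sigma\theta$ and $\Phi=\Phi_b$. The argument of $\Phi$ is then the one in (9), and the Gaussian covariance is $H^{-1}\Sigma H^{-1}$. Letting $b\to\infty$ gives $\frac12\operatorname{tr}(H^{-1}\Sigma)$.

### C.2 Attainment

This part is standard M-estimation. Let $w_n$ minimize $R_{n,h}$ and let $\hat w$ minimize $\widehat R$. The risks $R_{n,h}$ converge to $R$ uniformly with two derivatives. Hence $w_n\to w^\star$, and $R_{n,h}$ grows quadratically around $w_n$ with a uniform constant. It follows that

$$
|\hat w-w_n|\le C\sup_w|\nabla\widehat R(w)-\nabla R_{n,h}(w)|.
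$$

The gradients form a bounded Lipschitz parametric class, so $\sqrt n$ times this supremum has bounded moments of every order. Expanding $\nabla\widehat R$ gives

$$
\sqrt n(\hat w-w_n)=-H^{-1}\sqrt n\,\nabla\widehat R(w_n)+o_P(1)\ \Rightarrow\ \mathcal N(0,H^{-1}\Sigma H^{-1}).
$$

A second-order expansion of the risk and uniform integrability give the asserted limit.

By (1), a wrapper can accumulate values and derivatives of $\widehat R$ token by token, using $O(\log n)$ bits per number. In its first epoch, it minimizes $\widehat R$ over a net of mesh $n^{-1/(2D)}$ with $O(\sqrt n)$ points. It then takes $\lceil\log_2D\rceil+1$ Newton steps, one per epoch, projecting onto $\mathcal W$.

Except with exponentially small probability, $\widehat R$ and its first two derivatives are uniformly close to those of $R$. On that event, the net minimizer lies within $O(n^{-1/(2D)})$ of $\hat w$. Quadratic convergence reduces this distance to $O(1/n)$, so the limit is unchanged. ∎

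## Appendix D. Proofs about Fast Rates

### D.1 Proof of Theorem 3

**Upper bounds.** Say that an example *refutes* $g$ if $g(x)\subset\bar Y$. This has probability $q\cdot\mathrm{err}(g)$, where

$$
q=\mathbb E\binom sj\Big/\binom{k-1}j>0.
$$

Given $m$ intact examples, output $g_0$ unless it is refuted, and output $g_1$ otherwise. This uses one bit. Its expected error is at most $\max_{e\in[0,1]}e(1-qe)^m\le1/(qm)$. A wrapper can apply this rule to $m=\min\{n,T\lfloor(M-1)/k\rfloor\}$ examples, by rebuilding a new group in each epoch.

Alternatively, a wrapper can use $O(\log n)$ bits to accumulate

$$
\sum_{(i,\bar y)}\frac{\mathbb 1[\bar y\in g_0(x_i)]-\mathbb 1[\bar y\in g_1(x_i)]}{|\bar Y_i|}.
$$

The examples contribute independent terms in $[-1,1]$, each with mean $(\mathrm{err}(g_0)-\mathrm{err}(g_1))/(k-1)$. By Hoeffding's inequality, choosing according to the sign gives expected error $O(n^{-1/2})$. The better of these two wrappers gives the stated upper bound.

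**Lower bound.** Let $J=[j-1]$, and take the constant predictors $g_0=J\cup\{j\}$ and $g_1=J\cup\{j+1\}$. Let $y$ be independent of $x$. With $p_*$ uniform on $J$, define

$$
p_0=p_*+\varepsilon(\delta_j-\delta_2),\qquad p_1=p_*+\varepsilon(\delta_{j+1}-\delta_1).
$$

Then $g_b$ has zero error under $p_b$. Every list of $j$ classes omits a member of $[j+1]$. For small $\varepsilon$, the errors of any predictor under $p_0$ and $p_1$ therefore sum to at least $\varepsilon$. Thus the wrapper's two expected errors sum to at least

$$
\varepsilon\big(1-d(\bar p_0,\bar p_1)\big).\tag{10}
$$

Consider only label sets whose size has positive probability. Call such a set *rare* if it contains $J$, and *common* otherwise. Under $\bar p_*$, rare sets have probability zero. Common sets have probability at least $2\gamma$, for a constant $\gamma>0$. Both $\bar p_0$ and $\bar p_1$ are within $O(\varepsilon)$ of $\bar p_*$.

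A rare set $S$ contains $1$ and $2$, because $j\ge3$. It omits at least two labels, because $|S|\le k-2$. Form a switch $\Delta_S$ with $K=S\setminus\{1,2\}$, $y_1=1$, $y'_1=2$, and distinct $y_0,y'_0\notin S$. Its corner $K_{11}$ is $S$, and its other three corners are common.

Starting from $\bar p_b$, subtract $\bar p_b(S)\Delta_S$ for each rare $S$ in turn. Each step empties one rare set and leaves the other rare sets unchanged. For small $\varepsilon$, all common sets keep probability at least $\gamma$. Call the final law $Q_b$. Applying Theorem 1(b) at each step gives

$$
d(\bar p_b,Q_b)\le C\varepsilon\,4^rMT\Lambda.
$$

The laws $Q_0,Q_1$ are supported on the common sets and differ by $O(\varepsilon)$. Their $\chi^2$ divergence is therefore $O(\varepsilon^2)$, so $d(Q_0,Q_1)\le C\varepsilon\sqrt n$. A direct coupling also gives $d(\bar p_0,\bar p_1)\le C\varepsilon n$. Altogether,

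$$
d(\bar p_0,\bar p_1)\le C\varepsilon\min\{n,\ \sqrt n+4^rMT\Lambda\}.\tag{11}
$$

Choose $\varepsilon$ to be a sufficiently small constant divided by this minimum, and apply (10). ∎

### D.2 Proof of Corollary 1

The two laws are $p_0,p_1$ above with $j=3$. For every predicted class, the excess zero-one risks under them sum to at least $\varepsilon$. As in (10), achieving $\varepsilon/4$ under both requires $d(\bar p_0,\bar p_1)\ge1/2$. Now apply (11).

With intact sets, predict class $2$ if some $\bar Y_i$ contains $\{1,2,3\}$, and class $1$ otherwise. The expected excess risk is zero under $p_0$ and $\varepsilon(1-q\varepsilon)^n$ under $p_1$. So $n\ge(\ln4)/(q\varepsilon)$ suffices. ∎

### D.3 Sharpness of the Conditions

**The testing penalty is at most quadratic.** Let two laws of $(x,y)$ have total variation distance $\tau$. Testing them with constant advantage requires $\Omega(1/\tau)$ intact examples, by coupling. Now use (1) with the indicator of an event attaining that distance in place of $\mathcal L$. This gives an unbiased statistic with range $O(k)$. A wrapper with one counter therefore succeeds with $O(k^2/\tau^2)$ examples.

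**Sets of size $k-1$ restore the fast rate.** Such a set satisfies $|g_0(x)\cap\bar Y|=j-1+\mathbb 1[y\notin g_0(x)]$. Since sizes are known, one counter recovers the exact number of errors of $g_0$ on these examples.

**Top-1 and top-2 errors keep the fast rate.** Assume $p(s\ge j)>0$. For $j=1$, a single token refutes a predictor.

For $j=2$, *flag* example $i$ if $g_0(x_i)\ne g_1(x_i)$ and $g_0(x_i)\cap g_1(x_i)\subset\bar Y_i$. This intersection has at most one element, so flags are visible from the side information or from a single token. In the first epoch, store the $m=\lceil(\ln n)/q\rceil$ smallest flagged indices. In the second, rebuild those examples and apply the refutation rule.

If $g_0$ has zero error, it is retained. If $g_1$ has zero error, every refuting example is flagged and every flagged example is an error of $g_0$. A flagged example thus refutes $g_0$ with probability at least $q$. The expected error is at most $1/(qn)+(1-q)^m=O(1/n)$, using $O(\log^2n)$ bits.
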